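# Sparse Regression with $\ell_0$ Constraints from a Single $\alpha$-Mixing Coefficient: Algorithms and Minimax Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Existing guarantees for $\ell_0$-constrained regression on $\alpha$-mixing Gaussian time series deteriorate with the sum of the mixing coefficients and become vacuous when these decay slowly. We show that no decay is needed: a bound $\alpha(\tau)\le a<1/4$ at one lag $\tau$ determines the minimax rate. For one response, $p$ well-conditioned regressors, sparsity $s$ and $T$ observations, the rate is
$$\left(\frac{\tau s\log(ep/s)}{T}\right)^{\min\{1/2,\;1-4a\}},$$
with an extra square root of a logarithm at $a=1/8$. It is attained, at a sample size linear in $\tau s\log(ep/s)$, by a variant of iterative hard thresholding (IHT) that discards the largest Fourier coefficients of the residual and knows neither $\tau$ nor $a$. We also treat several responses, and sharpen the guarantees for unmodified IHT and greedy pursuit.

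## 1. Introduction

A time series model is easiest to interpret when a few lags or factors explain the response. Hard thresholding methods produce such models directly and cheaply. This paper asks how much temporal dependence they can tolerate.

**Sparse regression with $\ell_0$ constraints.** Yuan & Ding (2026, Theorem 3.3) analyze IHT and greedy pursuit for stationary $\alpha$-mixing Gaussian data with $p$ regressors and $q$ responses. Let $S_\alpha(T)=\sum_{j=0}^T\alpha(j)$. Let $\mu$ and $L$ be the smallest and largest eigenvalues of the regressor covariance, and let $\kappa=L/\mu$. With working sparsity $s\gtrsim\kappa^2s^*$, where $s^*$ is the true sparsity, their sample size requirement and leading error term are
$$T\gtrsim\kappa^2S_\alpha(T)^2s\log p+\log(2pq),\qquad \frac{Q\,S_\alpha(T)}{\mu}\sqrt{\frac{s\log(2pq)}T}.\tag{1}$$
Here $Q\gtrsim L+\|\mathrm{Cov}(Y_t)\|$ grows with the signal.

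**The gap.** The bound (1) has the i.i.d. order only for summable coefficients, and it gives consistency only if $S_\alpha(T)=o(\sqrt T)$. It says nothing when $\alpha(j)\asymp j^{-1/2}$, and it comes with no lower bound under dependence.

**Our contributions.** We assume only that $\alpha(\tau)\le a<1/4$ for some $\tau$. Every process satisfies $\alpha(\tau)\le1/4$.

- **A replacement for restricted smoothness:** A gradient trimmed in the frequency domain is uniformly close to the population gradient (Proposition 3.2), even where restricted smoothness fails.
- **Algorithmic and statistical guarantees:** IHT with this gradient converges geometrically to the rate in the abstract (Theorem 3.3). In particular, it attains the i.i.d. rate for every $\alpha$-mixing Gaussian process. For the original algorithms, Theorem 3.4 improves both parts of (1).
- **Optimality:** A lower bound for all estimators matches the dependence on $T$, $\tau$, $p$ and the sparsity, for every $a<1/4$ (Theorem 4.1).

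**Paper organization.** Section 2 gives the model, Section 3 the upper bounds, and Section 4 the lower bound. Section 5 discusses limitations. The proofs are in Appendices A–D.

### 1.1. Related Work and Notations

**Sparse time series regression.** The LASSO bounds of Basu & Michailidis (2015) need a bounded spectral density, and the Gaussian bounds of Wong et al. (2020) involve $S_\alpha(T)$. Shu & Nan (2019) allow long memory in covariance estimation by separating the Frobenius and operator norms of the temporal correlation matrix. We use their device in Theorem 3.4. Trimming removes the resulting operator norm term.

**Rates that do not deteriorate with mixing.** Simchowitz et al. (2018) and Ziemann & Tu (2022) obtain such rates for martingale difference noise, which we do not assume. Ziemann et al. (2024) remove that condition for empirical risk minimizers and allow non-Gaussian data, but need a block length $k$ with $T\beta(k)/k$ small. An $\alpha$-mixing Gaussian process need not be $\beta$-mixing (Ibragimov & Rozanov, 1978).

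**Prediction theory.** Kolmogorov & Rozanov (1960) related Gaussian $\alpha$-mixing to the correlation between past and future. That this correlation controls the integrability of the spectral density is due to Helson & Szegő (1960) and Helson & Sarason (1967). Lemma A.1 is a quantitative form of their argument. Our threshold $a=1/8$ corresponds to the memory parameter $1/4$ at which sample autocovariances lose the $T^{-1/2}$ rate (Hosking, 1996).

**Thresholding and trimming.** Our convergence proofs adapt Jain et al. (2014). Bhatia et al. (2015) threshold residuals to remove outliers, and Schur & Peters (2024) do so in the frequency domain to remove a spectrally sparse confounder. Robust gradient estimates are used by Prasad et al. (2020) and, within IHT, by Liu et al. (2019). For independent data, trimming gives optimal deviation bounds (Lugosi & Mendelson, 2021), and products are commonly split into large and small coordinates (Mendelson, 2016). Our additions are a uniform analysis of trimming under dependence and the sharp rates that follow.

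**Notation.** For a vector or matrix $v$, let $P_m(v)$ keep the $m$ entries of largest modulus and set the others to zero, with ties broken in any fixed way. Put
$$\mathcal T_m(v)=v-P_m(v),\qquad \|v\|_{1,m}=\|P_m(v)\|_1,\qquad \|v\|_{2,m}=\|P_m(v)\|_2,$$
where the norms are entrywise. We write $\|M\|$ for the operator norm and $M^{\mathsf H}$ for the conjugate transpose. Frequencies lie in $\mathbb R/\mathbb Z$, $|\omega|$ is the distance to $0$, and $z=e^{2\pi\mathrm i\omega}$. Positive constants $c,C$ are absolute, and $c_a,C_a$ depend only on $a$. They may change from line to line.

## 2. Preliminaries

**Model and parameter of interest.** We observe $(X_t,Y_t)\in\mathbb R^p\times\mathbb R^q$ for $1\le t\le T$, where $T\ge2$, and stack the observations as the rows of $X$ and $Y$. The target and the empirical loss are
$$\Theta^*=\arg\min_{\Theta\in\mathbb R^{p\times q}}\mathbb E\|Y_t-\Theta^\top X_t\|_2^2,\qquad \mathcal L(\Theta)=\frac1{2T}\|Y-X\Theta\|_F^2.$$
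Let $W_t=Y_t-\Theta^{*\top}X_t$ and $\sigma^2=\max_i\mathrm{Var}(W_{t,i})$. Then $\mathbb EX_tW_t^\top=0$, but the residuals may be correlated with each other and with the regressors at other times.

**Assumption 2.1** (Sparsity). $\|\Theta^*\|_0\le s^*$, where $1\le s^*\le pq$.

**Assumption 2.2** (Stationary Gaussian data). The process $(X_t,Y_t)_{t\in\mathbb Z}$ is centered, stationary and Gaussian. The matrix $\Sigma=\mathrm{Cov}(X_t)$ has extreme eigenvalues $0<\mu\le L$.

Write $\|\Delta\|_\Sigma^2=\mathrm{tr}(\Delta^\top\Sigma\Delta)$. Let $\alpha(j)$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over events $E$ determined by times $t\le0$ and $E'$ determined by times $t\ge j$. In particular, $\alpha(0)=1/4$.

**Assumption 2.3** (One mixing coefficient). $\alpha(\tau)\le a$ for an integer $\tau\ge1$ and some $a\in[0,1/4)$.

An $\alpha$-mixing process satisfies this for every $a>0$, with a suitable $\tau$. Our rates are expressed through
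$$\psi_a(x)=\begin{cases}\sqrt x,&0\le a<1/8,\\ \sqrt{x\log(e/x)},&a=1/8,\\ x^{1-4a},&1/8<a<1/4,\end{cases}\qquad 0<x\le1.$$

Given a working sparsity $s$ with $s^*\le s\le pq$ and a confidence level $\delta\in(0,1)$, set
$$b=\lceil s/q\rceil,\qquad r=\min\{s,q\},\qquad u=b\log(ep/b)+\log(q/\delta).$$
For one response, $r=1$ and $u=s\log(ep/s)+\log(1/\delta)$. In general, $ru\le2s\log(epq/\delta)$.

## 3. $\ell_0$-Constrained Sparse Regression

We first construct a gradient estimate and establish its accuracy. We then derive guarantees for the algorithms and apply them to vector autoregressions.

### 3.1. Gradient Approximation under One Mixing Coefficient

Let $U$ be the Fourier transform with a sine taper:
$$U_{kt}=\sqrt{2/T}\,\sin(\pi t/T)\,e^{-2\pi\mathrm ikt/T},\qquad 1\le k,t\le T.$$
Put $m(n)=\lceil10nu/b\rceil$. The *trimmed gradient* $G(\Theta)$ has columns
$$G(\Theta)_{:i}=-\frac1T\,\mathrm{Re}\Big[(UX)^{\mathsf H}\,\mathcal T_{m(n_i)}\big(UY_{:i}-UX\Theta_{:i}\big)\Big],\qquad n_i=\max\{b,\|\Theta_{:i}\|_0\}.\tag{2}$$
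Strong dependence lets a few frequencies carry a large, erratic share of the residual. Formula (2) removes them without knowing where they are.

**Definition 3.1** (Restricted gradient accuracy). A map $G$ is *$\varepsilon$-accurate* if, for every $\Theta$ with $\|\Theta\|_0\le s$,
$$\|G(\Theta)-\Sigma(\Theta-\Theta^*)\|_{2,2s}\le\varepsilon\sqrt L\,\big(\sigma+\|\Theta-\Theta^*\|_\Sigma\big).$$

**Proposition 3.2** (Accuracy of the trimmed gradient). *Suppose Assumptions 2.2 and 2.3 hold and $\tau u\le T$. With probability at least $1-\delta$, the map (2) is $\varepsilon$-accurate with $\varepsilon=C_a\sqrt r\,\psi_a(\tau u/T)$.*

The proof is in Appendix A.

### 3.2. Algorithms and Guarantees

All three algorithms start at $\Theta^0=0$.

**Algorithm 1 (Trimmed IHT).** Set $\Theta^{k+1}=P_s(\Theta^k-\eta G(\Theta^k))$.

**Algorithm 2 (IHT).** Set $\Theta^{k+1}=P_s(\Theta^k-\eta\nabla\mathcal L(\Theta^k))$.

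**Algorithm 3 (Greedy pursuit).** Add to the support of $\Theta^k$ the positions of the $S$ largest entries of $|\nabla\mathcal L(\Theta^k)|$. Let $B^k$ minimize $\mathcal L$ on this enlarged support. Let $\Theta^{k+1}$ minimize $\mathcal L$ on the support of $P_s(B^k)$.

Algorithms 2 and 3 are those studied by Yuan & Ding. Algorithm 1 uses neither $\tau$, $a$ nor $\sigma$. After one fast Fourier transform of each data column, an iteration costs $O(Tpq)$ operations, as for IHT.

**Theorem 3.3** (Sample and iteration complexity of trimmed IHT). *Suppose Assumptions 2.1–2.3 hold. Let*
$$\min\{pq,\,576\kappa^2s^*\}\le s\le pq,\qquad \frac1{3L}\le\eta\le\frac1L.\tag{3}$$
*Assume $\tau u\le T$ and $\sqrt r\,\psi_a(\tau u/T)\le c_a/\sqrt\kappa$. Then, with probability at least $1-\delta$, Algorithm 1 satisfies, for all $k\ge0$,*
$$\|\Theta^k-\Theta^*\|_F\le e^{-k/(24\kappa)}\|\Theta^*\|_F+C_a\frac{\sigma\sqrt L}{\mu}\,\sqrt r\;\psi_a\!\Big(\frac{\tau u}T\Big).$$
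*In particular, if $a<1/8$, then $T\ge C_a\kappa\tau s\log(epq/\delta)$ suffices, and the last term is at most*
$$C_a\frac{\sigma\sqrt L}\mu\sqrt{\frac{\tau s\log(epq/\delta)}T}.$$

The step size of Yuan & Ding lies in the range (3). For their algorithms we obtain the following.

**Theorem 3.4** (Unmodified exact sparse methods). *Suppose Assumptions 2.1–2.3 hold with $a<1/8$ and $\tau\le T$. Put*
$$\Lambda=\min\{S_\alpha(T),\ \tau(T/\tau)^{4a}\},\qquad \ell=\log(2pq/\delta),$$
*and assume $T\ge C_a\Lambda s\log(2p)$. Run Algorithm 2 under (3), or Algorithm 3 with $S\ge s^*$ and $s\ge36\kappa^2S$. With probability at least $1-\delta-2e^{-c_aT/\Lambda}$, for all $k\ge0$,*
$$\|\Theta^k-\Theta^*\|_F\le4\sqrt\kappa\,e^{-k/(24\kappa)}\|\Theta^*\|_F+C_a\frac{\sigma\sqrt{Ls}}\mu\left(\sqrt{\frac{\tau\ell}T}+\frac{\Lambda\ell}T\right).$$

Both theorems are proved in Appendix B.

*Remark 3.5* (Comparison with (1)). Take $a=1/12$, and let $\tau$ be the first lag with $\alpha(\tau)\le1/12$. Then $\min\{\tau,T+1\}\le12S_\alpha(T)$. Also $\sigma\sqrt L\lesssim Q$.

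Theorem 3.4 therefore reduces the factor $\kappa^2S_\alpha(T)^2$ in the sample size to at most $S_\alpha(T)$. It reduces the leading error factor $QS_\alpha(T)$ to $\sigma\sqrt{L\tau}$. For $\delta$ polynomially small in $pq$, its second term is also within (1), because $T\gtrsim\ell$ there.

Now suppose the coefficients are bounded by a fixed sequence that tends to zero arbitrarily slowly. Then $\tau$ is a constant, and Theorem 3.3 gives the i.i.d. rate at the i.i.d. sample size. Choosing $0<a<\epsilon/8$ in Theorem 3.4, the unmodified methods attain the rate $\sqrt{s\ell/T}$ for large $T$ whenever $s\ell\le T^{1-\epsilon}$ for a fixed $\epsilon\in(0,1)$.

*Remark 3.6* (Restricted smoothness can fail). Let $a>0$ and $q=\tau=1$. Give $X_t$ independent unit-variance coordinates with spectral density proportional to $|1+1/T-z|^{-4a}$. The argument in Step 2 of Appendix C shows that $\alpha(1)\le a$. Integrating over $|\omega|\le1/(2T)$ shows that each column mean has variance at least $c_aT^{4a-1}$. For any set $I$ of $s$ columns,
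$$\lambda_{\max}(X_I^\top X_I/T)\ge\|X_I^\top\mathbf 1\|_2^2/T^2\ge c_aT^{4a-1}\chi^2_s,$$
where $\chi_s^2$ is a chi-squared variable. The restricted smoothness constant thus diverges when $s\gg T^{1-4a}$. Theorem 3.3 still applies up to $s\log(ep/s)\asymp T$.

### 3.3. Gaussian VAR($d$)

Let $Z_t$ be a stable Gaussian VAR($d$) process with nonsingular innovations, and set $X_t=(Z_{t-1},\dots,Z_{t-d})$ and $Y_t=Z_t$. Suppose its companion matrix satisfies $\|\mathcal A^j\|\le C_{\mathcal A}\varrho^j$ with $\varrho<1$.

The past of $(X_t,Y_t)$ at time $0$ is generated by $(X_t)_{t\le1}$, and the future from time $\tau$ by $(X_t)_{t\ge\tau}$. Since $X_t$ is Markov, their maximal correlation is
$$\|\Sigma^{-1/2}\mathcal A^{\tau-1}\Sigma^{1/2}\|\le\sqrt\kappa\,C_{\mathcal A}\varrho^{\tau-1}.$$
By Lemma D.1, Assumption 2.3 holds with $a=1/12$ and
$$\tau=1+\Big\lceil\frac{\log(2C_{\mathcal A}\sqrt\kappa)}{1-\varrho}\Big\rceil.$$
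Our error carries the factor $\sqrt\tau$. The corresponding bound on $S_\alpha(T)$ in Yuan & Ding is $\sqrt\kappa\,C_{\mathcal A}/(1-\varrho)$.

## 4. Minimax Lower Bound

Let $\mathcal P$ be the class of processes that satisfy Assumptions 2.1–2.3 with given $s^*,\tau,a$, and in addition have
$$\tfrac12I\preceq\Sigma\preceq I,\qquad \sigma\le\sigma_0,\qquad \alpha(j)\to0.$$
Put $r_*=\min\{s^*,q\}$, $b_*=\lfloor s^*/r_*\rfloor$ and $u_*=b_*\log(ep/b_*)$.

**Theorem 4.1** (Minimax rate). *Suppose $\tau u_*\le T$, and let $\mathcal R=\sqrt{r_*}\,\psi_a(\tau u_*/T)$. Every estimator $\widehat\Theta$ satisfies*
$$\sup_{\mathbb P\in\mathcal P}\mathbb P\big(\|\widehat\Theta-\Theta^*\|_F\ge c_a\sigma_0\mathcal R\big)\ge\frac12.$$
*Conversely, suppose $q\le p$ and $\mathcal R\le c_a$. Run Algorithm 1 with $s=\min\{pq,2304s^*\}$, $\eta=1$ and $\delta=1/4$. For every process in $\mathcal P$, with probability at least $3/4$,*
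$$\|\Theta^k-\Theta^*\|_F\le e^{-k/48}\|\Theta^*\|_F+C_a\sigma_0\mathcal R\qquad\text{for all }k.$$

Thus $\sigma_0\mathcal R$ is the minimax rate, and one algorithm attains it for all $\tau$ and $a$. A bound on one mixing coefficient guarantees the i.i.d. rate exactly when $a<1/8$. The proof is in Appendix C.

## 5. Discussion

For Gaussian data, the decay of the mixing coefficients is not needed for optimal sparse regression. One coefficient suffices: its lag sets the effective sample size, and its value sets the exponent.

The results are sharp for bounded $\kappa$ and $q\le p$, with constants depending on $a$. We have not optimized the dependence on $\kappa$. The lower bound concerns the whole class $\mathcal P$, and subclasses with martingale noise can have a better dependence on $\tau$. The proofs use Gaussianity, and we have not evaluated the trimmed method experimentally.

## A. Proofs for Section 3.1

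We use two standard facts about a real standard Gaussian vector $\xi$ and $t>0$.

- **Gaussian concentration** (Boucheron et al., 2013). A $K$-Lipschitz function of $\xi$ exceeds its mean by more than $K\sqrt{2t}$ with probability at most $e^{-t}$.
- **Hanson–Wright** (Rudelson & Vershynin, 2013). For a real square matrix $M$, we have $|\xi^\top M\xi-\mathrm{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t)$ with probability at least $1-2e^{-t}$.

Let $\mathcal V$ be the space of scalar processes $A_t=w^\top(X_t,Y_t)$, with norm $\|A\|=(\mathbb EA_0^2)^{1/2}$. Its elements of norm zero vanish simultaneously almost surely, and we identify them with $0$. Write $\hat A=U(A_1,\dots,A_T)^\top$ and $\gamma=4a$. Spectral measures are normalized by $\mathbb EA_tA_0=\int z^t\,d\nu$.

**Lemma A.1.** *Every $A\in\mathcal V$ with $\|A\|=1$ has a spectral density $f$. For each $y\in[0,1]$ we can write $f=g+h$ with $g,h\ge0$ and*
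$$\|g\|_1\le C_ay^{1-\gamma},\qquad\|h\|_2^2\le C_a\tau\int_y^1t^{-2\gamma}dt,\qquad\|h\|_\infty\le C_a\tau y^{-\gamma}.$$

*Proof.* Let $\nu$ be the spectral measure of $A$. Its image $\tilde\nu$ under $\omega\mapsto\tau\omega$ is the spectral measure of $(A_{\tau t})_t$. We first show that $\tilde\nu$ has a density $\tilde f$ whose decreasing rearrangement on $(0,1)$ is at most $C_at^{-\gamma}$. If $a=0$, the subsampled process is white noise and $\tilde f=1$. So let $a>0$ and $\rho=\sin(2\pi a)<1$.

*Step 1: an analytic function comparable to $\tilde f$.* By Lemma D.1, the closed spans of $\{z^t:t\ge1\}$ and $\{z^t:t\le0\}$ in $L^2(\tilde\nu)$ have maximal correlation at most $\rho$. Complex coefficients do not change this, since complexification preserves operator norms.

Let $R$ be a polynomial with no zero on the unit circle. Write $R=R_1R_2^2$, with $R_1$ a finite Blaschke product and $R_2$ analytic near the closed disc. The correlation bound for $zR_1R_2$ and $\overline{R_2}$ gives
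$$\Big|\int zR\,d\tilde\nu\Big|\le\rho\int|R|\,d\tilde\nu.$$
By continuity this holds for all polynomials. The Hahn–Banach theorem in $L^1(\tilde\nu)$ then gives a function $\varphi$ with $|\varphi|\le\rho$ and $\int z^n(1-\varphi)\,d\tilde\nu=0$ for all $n\ge1$.

By the F. and M. Riesz theorem, a measure with these vanishing moments has the form $(1-\varphi)\,d\tilde\nu=H\,d\omega$, with $H$ in the Hardy space $H^1$. Hence $\tilde\nu$ has a density $\tilde f\le|H|/(1-\rho)$, and $|H(0)|\le2$.

*Step 2: Kolmogorov's weak-type argument.* The boundary values of $H$ lie in the convex sector $|\arg|\le\arcsin\rho=\pi\gamma/2$. By the Poisson formula, $H$ maps the disc into this sector and has positive real part there. So $\Phi=H^{1/\gamma}$ is analytic with $\mathrm{Re}\,\Phi\ge0$.

For $\lambda>0$, the bounded analytic function $\Phi/(\lambda+\Phi)$ has nonnegative real part, which is at least $1/2$ where $|\Phi|\ge\lambda$. The mean value property gives
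$$\mathrm{Leb}\{|\Phi|\ge\lambda\}\le2|\Phi(0)|/\lambda.$$
The rearrangement of $\tilde f$ is therefore at most $4t^{-\gamma}/(1-\rho)$.

*Step 3: undoing the subsampling.* The map $\omega\mapsto\tau\omega$ sends null sets to null sets, so $\nu$ has a density $f$. Moreover,
$$\tilde f(\tau\omega)=\frac1\tau\sum_{j=0}^{\tau-1}f(\omega+j/\tau)\ge\frac{f(\omega)}\tau.$$
Let $E$ be a set of measure $y$ on which $\tilde f$ is largest. Put $g=f\,\mathbf 1\{\tau\omega\in E\}$ and $h=f-g$. Then
$$\|g\|_1=\int_E\tilde f,\qquad \|h\|_2^2\le\tau\int_{E^c}\tilde f^2,\qquad \|h\|_\infty\le\tau\,\operatorname{ess\,sup}_{E^c}\tilde f.$$
The rearrangement bound finishes the proof. $\square$

For the rest of this appendix, $\psi=\psi_a(\tau u/T)$. Taking $y=\tau u/T$ in Lemma A.1 gives
$$\|g\|_1+\sqrt{u/T}\,\|h\|_2\le C_a\psi.\tag{4}$$

For $n\ge2$, let $K_n(\omega)=\frac{\sqrt2}n\sum_{t=1}^n\sin(\pi t/n)z^t$. Extend the sequence $\sin(\pi t/n)$ by zero outside $[0,n]$. Its second differences have absolute sum at most $C/n$, so $|1-z|^2|K_n(\omega)|\le C/n^2$. Together with $|K_n|\le\sqrt2$, this gives
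$$|K_n(\omega)|\le C(1+n|\omega|)^{-2}.\tag{5}$$

**Lemma A.2.** *Let $m\ge u$ be an integer and put $D=T\psi\sqrt{m/u}$. Let $A,B\in\mathcal V$ have norm one. With probability at least $1-6e^{-m}$,*
$$\|\hat A\|_{1,m},\ \|\hat B\|_{1,m}\le C_a\sqrt{mD},\qquad\big|\mathrm{Re}\langle\hat A,\mathcal T_m\hat B\rangle-T\,\mathbb EA_0B_0\big|\le C_aD.$$

*Proof. Step 1: a diagonal bound on the covariance.* Put $w_k(\omega)=|K_T(\omega-k/T)|$. By (5), there is an absolute constant $C_0$ with $\sum_kw_k\le C_0$ and $T\int w_k\le C_0$. Let $f_A,f_B$ be the spectral densities, and define
$$d_k=C_0T\int w_k\,(f_A+f_B).$$
For $v\in\mathbb C^T$, Cauchy–Schwarz gives
$$\mathbb E|v^{\mathsf H}\hat A|^2\le T\int\Big(\sum_k|v_k|w_k\Big)^2f_A\le\sum_kd_k|v_k|^2,$$
and likewise for $B$. We can thus write $\hat A=M_A\xi$ and $\hat B=M_B\xi$, with $\xi$ real standard Gaussian and
$$M_AM_A^{\mathsf H},\ M_BM_B^{\mathsf H}\preceq\mathrm{diag}(d).\tag{6}$$

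Split $f_A+f_B=g+h$ as in (4), and split $d=d'+d''$ accordingly. Summing over $k$ gives $\|d'\|_1\le C_0^2T\|g\|_1$. Cauchy–Schwarz in each integral gives $\|d''\|_2^2\le C_0^4T\|h\|_2^2$. Hence $\|d'\|_1+\sqrt m\|d''\|_2\le C_aD$.

Let $J$ be the deterministic set of the $m$ indices with largest $d_k$, and let $\lambda=\max_{k\notin J}d_k$. If $m\ge T$, take all indices and $\lambda=0$. Then
$$m\lambda\le\sum_{k\in J}d_k\le C_aD,\qquad \sqrt m\,\|d_{J^c}\|_2\le\sqrt{m\lambda\|d'\|_1}+\sqrt m\|d''\|_2\le C_aD.\tag{7}$$

*Step 2: the frequencies outside $J$.* The variable $\mathrm{Re}\langle\hat A_{J^c},\hat B_{J^c}\rangle$ is a quadratic form in $\xi$. By (6), its matrix has operator norm at most $\lambda$ and Frobenius norm at most $\|d_{J^c}\|_2$.

The matrix $U^{\mathsf H}U$ is diagonal with trace $T$, so $\mathbb E\langle\hat A,\hat B\rangle=T\,\mathbb EA_0B_0$. Also $|\mathbb E\langle\hat A_J,\hat B_J\rangle|\le\sum_Jd_k$. Hanson–Wright and (7) give, with probability at least $1-2e^{-m}$,
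$$\big|\mathrm{Re}\langle\hat A_{J^c},\hat B_{J^c}\rangle-T\,\mathbb EA_0B_0\big|\le C_aD.\tag{8}$$

*Step 3: the largest coefficients.* Since $\mathbb E|\hat A_k|^4\le3d_k^2$,
$$\mathbb E\|\hat A_{J^c}\|_{2,m}\le m^{1/4}\,\mathbb E\|\hat A_{J^c}\|_4\le\big(3m\|d_{J^c}\|_2^2\big)^{1/4}.$$
By (6), $\|\hat A_{J^c}\|_{2,m}$ is $\sqrt\lambda$-Lipschitz in $\xi$.

Next, $\mathbb E\|\hat A_J\|_1\le(m\sum_Jd_k)^{1/2}$. This norm is the maximum of $\mathrm{Re}\,v^{\mathsf H}M_A\xi$ over $v$ supported on $J$ with $\|v\|_\infty\le1$. By (6), it is $(\sum_Jd_k)^{1/2}$-Lipschitz.

Gaussian concentration and (7) give, with probability at least $1-4e^{-m}$,
$$\|\hat A_{J^c}\|_{2,m},\ \|\hat B_{J^c}\|_{2,m}\le C_a\sqrt D,\qquad\|\hat A_J\|_1,\ \|\hat B_J\|_1\le C_a\sqrt{mD}.\tag{9}$$
The first assertion follows from $\|v\|_{1,m}\le\|v_J\|_1+\sqrt m\|v_{J^c}\|_{2,m}$.

*Step 4: the random trimmed set.* Let $I$ be the set of indices that $\mathcal T_m$ removes from $\hat B$. Then
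$$\langle\hat A,\mathcal T_m\hat B\rangle-\langle\hat A_{J^c},\hat B_{J^c}\rangle=\langle\hat A_{J\setminus I},\hat B_{J\setminus I}\rangle-\langle\hat A_{I\setminus J},\hat B_{I\setminus J}\rangle.$$
Outside $I$ we have $|\hat B_k|\le\|\hat B\|_{1,m}/m$. The first term on the right therefore has modulus at most $\|\hat A_J\|_1\|\hat B\|_{1,m}/m$. The second has modulus at most $\|\hat A_{J^c}\|_{2,m}\|\hat B_{J^c}\|_{2,m}$. Both are at most $C_aD$ by (9), and (8) completes the proof. $\square$

The map $\mathcal T_m$ is discontinuous. The next lemma shows that it is nevertheless close enough to linear for a net of constant mesh.

**Lemma A.3.** *Let $m,D$ be as above, and let $\mathcal V_1,\mathcal V_2\subseteq\mathcal V$ be subspaces of dimensions at most $n$ and $n+1$. With probability at least $1-6\cdot5^{2n+1}e^{-m}$, all $A\in\mathcal V_1$ and $B\in\mathcal V_2$ satisfy*
$$\big|\mathrm{Re}\langle\hat A,\mathcal T_m\hat B\rangle-T\,\mathbb EA_0B_0\big|\le C_aD\,\|A\|\,\|B\|.$$

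*Proof.* Take $1/2$-nets of the two unit spheres, of sizes at most $5^n$ and $5^{n+1}$, and apply Lemma A.2 to every pair of net points. The convex hull of a $1/2$-net contains the ball of radius $1/2$. So any $B\in\mathcal V_2$ can be written as $\sum_jc_jB^{(j)}$, with net points $B^{(j)}$, $c_j\ge0$ and $\sum_jc_j\le2\|B\|$. Put
$$v=\mathcal T_m\hat B-\sum_jc_j\mathcal T_m\hat B^{(j)}=\sum_jc_jP_m\hat B^{(j)}-P_m\hat B,\qquad\beta=\sum_jc_j\|\hat B^{(j)}\|_{1,m}.$$
Since $\|\cdot\|_{1,m}$ is a norm, $\|\hat B\|_{1,m}\le\beta$. The first expression for $v$ gives $\|v\|_\infty\le2\beta/m$, and the second gives $\|v\|_1\le2\beta$.

Under these two constraints, $\sum_k|\hat A_k||v_k|$ is largest when $v$ sits on the $m$ largest entries of $\hat A$. For a net point $A$ we conclude that
$$|\langle\hat A,v\rangle|\le\frac{2\beta}m\|\hat A\|_{1,m}\le C_aD\|B\|.$$
Adding the bounds for the pairs $(A,B^{(j)})$ with weights $c_j$ proves the claim for net points $A$. Linearity in $A$ extends it to $\mathcal V_1$. $\square$

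*Proof of Proposition 3.2.* For each $b\le n\le p$, each response $i$, and each pair $I,I'\subseteq\{1,\dots,p\}$ of sets of size $n$, apply Lemma A.3 with $m=m(n)$. Take $\mathcal V_1$ to be spanned by the regressors in $I$, and $\mathcal V_2$ by response $i$ and the regressors in $I'$. Since $m(n)\ge10n\log(ep/b)+\log(q/\delta)$, the total failure probability is at most
$$\sum_{n=b}^p6q\,(ep/b)^{2n}\,5^{2n+1}e^{-m(n)}\le30\delta\sum_{n\ge1}(25e^{-8})^n<\delta.$$

Work on the good event. Let $\|\Theta\|_0\le s$, $\Delta=\Theta-\Theta^*$ and $E=G(\Theta)-\Sigma\Delta$. The residual process $B_t=Y_{t,i}-\Theta_{:i}^\top X_t$ satisfies
$$\mathbb EX_tB_t=-\Sigma\Delta_{:i},\qquad \|B\|\le\sigma+\|\Delta\|_\Sigma.$$
Test it against $A_t=v^\top X_t$ for all $n_i$-sparse unit vectors $v$. Since $\|A\|\le\sqrt L$ and $m(n_i)/u\le11n_i/b$,
$$\|E_{:i}\|_{2,n_i}^2\le\frac{n_i}b\,\Xi,\qquad\text{where }\ \Xi=C_a\psi^2L(\sigma+\|\Delta\|_\Sigma)^2.$$

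Suppose $k_i$ of the $2s$ largest entries of $E$ lie in column $i$. Using $\|v\|_{2,k}^2\le\max\{1,k/n\}\|v\|_{2,n}^2$, we obtain
$$\|E\|_{2,2s}^2\le\frac\Xi b\sum_{i:\,k_i\ge1}\max\{n_i,k_i\}\le\frac\Xi b\sum_{i=1}^q\big(b-1+\|\Theta_{:i}\|_0+k_i\big)\le\frac{4s}b\,\Xi\le4r\,\Xi.$$
The last two steps use $q(b-1)<s$ and $s/b\le r$. $\square$

## B. Proofs for Section 3.2

We use the pruning inequality of Jain et al. (2014) in the following form.

**Lemma B.1.** *If $\|Z\|_0\le s+S$ and $s,S\ge s^*$, then $\|P_s(Z)-Z\|_F^2\le(S/s)\|Z-\Theta^*\|_F^2$.*

*Proof.* Order the squared entries of $Z$ decreasingly, padding with zeros if needed. The quantity $\|Z-\Theta^*\|_F^2$ is at least the sum of those ranked $s^*+1,\dots,s+S$. This sum has at least $s$ terms, and $\|P_s(Z)-Z\|_F^2$ is the sum of its $S$ smallest. $\square$

*Proof of Theorem 3.3.* Work on the event of Proposition 3.2, and choose $c_a$ so that $\varepsilon\sqrt L\le\sqrt\mu/4$. Write $\Delta=\Theta^k-\Theta^*$ and $\Delta^+=\Theta^{k+1}-\Theta^*$.

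Let $I$ be the union of the support of $\Theta^*$ and the $s$ positions kept at this step, so that $|I|\le s+s^*\le 2s$. Apply Lemma B.1 to $Z=(\Theta^k-\eta G(\Theta^k))_I$ with $S=s^*$. By (3), either $\sqrt{s^*/s}\le\eta\mu/8$ or $P_s$ is the identity. In both cases,
$$\|\Delta^+\|_F\le(1+\eta\mu/8)\,\big\|(\Delta-\eta G(\Theta^k))_I\big\|_F.\tag{10}$$

Since $\eta\le1/L$, we have $\|\Delta-\eta\Sigma\Delta\|_F^2\le\|\Delta\|_F^2-\eta\|\Delta\|_\Sigma^2$. With $\|\Delta\|_\Sigma\ge\sqrt\mu\|\Delta\|_F$, this gives
$$\|\Delta-\eta\Sigma\Delta\|_F\le\|\Delta\|_F-\tfrac12\eta\sqrt\mu\,\|\Delta\|_\Sigma.$$
By Definition 3.1, the last norm in (10) is therefore at most
$$\|\Delta\|_F-\tfrac14\eta\sqrt\mu\|\Delta\|_\Sigma+\eta\varepsilon\sigma\sqrt L\le(1-\eta\mu/4)\|\Delta\|_F+\eta\varepsilon\sigma\sqrt L.$$
Hence $\|\Delta^+\|_F\le(1-\eta\mu/8)\|\Delta\|_F+\frac98\eta\varepsilon\sigma\sqrt L$. Iterating, and using $\eta\mu\ge1/(3\kappa)$,
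$$\|\Theta^k-\Theta^*\|_F\le e^{-k/(24\kappa)}\|\Theta^*\|_F+9\varepsilon\sigma\sqrt L/\mu.$$
The statement for $a<1/8$ follows from $ru\le2s\log(epq/\delta)$. $\square$

*Proof of Theorem 3.4.* Let $A\in\mathcal V$ have norm one and spectral density $f$, and let $Q_A$ be the covariance matrix of $(A_1,\dots,A_T)$. Lemma A.1 with $y=\tau/T$ gives
$$\|Q_A\|\le T\|g\|_1+\|h\|_\infty\le C_a\tau(T/\tau)^\gamma.$$
By Lemma D.1, the absolute row sums of $Q_A$ are at most $4\pi S_\alpha(T)$. Thus $\|Q_A\|\le C_a\Lambda$.

Lemma A.1 with $y=0$ and Parseval's identity give $\|Q_A\|_F^2\le T\|f\|_2^2\le C_aT\tau$, because $2\gamma<1$. Also $\|Q_A\|_F^2\le T\|Q_A\|$. By Hanson–Wright, for $A,B$ of norm one and $x>0$, with probability at least $1-2e^{-x}$,
$$\Big|\frac1T\sum_{t=1}^TA_tB_t-\mathbb EA_0B_0\Big|\le C_a\Big(\sqrt{\frac{\min\{\tau,\Lambda\}x}T}+\frac{\Lambda x}T\Big).\tag{11}$$

We apply (11) twice. First take $A=B=v^\top X$ and $x=c_aT/\Lambda$, so that the right side is at most $1/4$. Let $v$ range over $1/4$-nets of the $\Sigma$-unit spheres on all supports of size $\min\{3s,p\}$. There are at most $(9p)^{3s}$ net points, and passing from a $1/4$-net to the sphere at most doubles the maximal modulus of a quadratic form. Under the sample size condition, with probability at least $1-2e^{-c_aT/\Lambda}$,
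$$m_0\|\Delta\|_F^2\le\tfrac1T\|X\Delta\|_F^2\le M_0\|\Delta\|_F^2\quad\text{whenever }\|\Delta\|_0\le3s,\tag{12}$$
where $m_0=\mu/2$ and $M_0=3L/2$.

Second, take $x=\ell$ for each of the $pq$ pairs of a regressor and a coordinate of $W_t$. With probability at least $1-\delta$,
$$\zeta:=\|\nabla\mathcal L(\Theta^*)\|_{2,3s}\le C_a\sigma\sqrt{Ls}\,\big(\sqrt{\tau\ell/T}+\Lambda\ell/T\big).$$
It remains to bound the error of each algorithm by the geometric term plus $C\zeta/\mu$.

**(IHT).** Inequality (10) holds with $\nabla\mathcal L$ in place of $G$. Enlarge $I$ by the support of $\Theta^k$, so that $|I|\le3s$. By (12), the Hessian restricted to $I$ has its spectrum in $[\mu/2,3L/2]$. The last norm in (10) is then at most $(1-\eta\mu/2)\|\Delta\|_F+\eta\zeta$. Iterating as before gives the claim.

**(Greedy pursuit).** Put $\nu=m_0/M_0=1/(3\kappa)$ and
$$\mathcal E(\Theta)=\mathcal L(\Theta)-\mathcal L(\Theta^*)+\zeta^2/m_0.$$
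If $\Delta=\Theta-\Theta^*$ is $3s$-sparse, then (12) gives
$$\mathcal E(\Theta)\ge\tfrac{m_0}2\|\Delta\|_F^2-\zeta\|\Delta\|_F+\zeta^2/m_0\ge\tfrac{m_0}4\|\Delta\|_F^2.\tag{13}$$

The gradient $\nabla\mathcal L(\Theta^k)$ vanishes on the support of $\Theta^k$. It therefore has at most $s^*\le S$ nonzero entries on the support of $\Theta^k-\Theta^*$, and the lower bound in (12) gives
$$\mathcal L(\Theta^k)-\mathcal L(\Theta^*)\le\|\nabla\mathcal L(\Theta^k)\|_{2,S}^2/(2m_0).$$
A gradient step of size $1/M_0$ on the $S$ selected positions shows that
$$\mathcal L(B^k)\le\mathcal L(\Theta^k)-\|\nabla\mathcal L(\Theta^k)\|_{2,S}^2/(2M_0).$$
Together these give $\mathcal E(B^k)\le(1-\nu)\mathcal E(\Theta^k)+\nu\zeta^2/m_0$.

The gradient at $B^k$ vanishes on its support. By (12), Lemma B.1, (13) and $s\ge4S/\nu^2$,
$$\mathcal E(\Theta^{k+1})\le\mathcal E(B^k)+\frac{M_0S}{2s}\|B^k-\Theta^*\|_F^2\le(1+\nu/2)\,\mathcal E(B^k).$$
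Hence $\mathcal E(\Theta^k)\le e^{-k\nu/2}\mathcal E(0)+3\zeta^2/m_0$. Finally, $\mathcal E(0)\le M_0\|\Theta^*\|_F^2+2\zeta^2/m_0$ by (12), and (13) gives the claim. $\square$

## C. Proofs for Section 4

*Proof of Theorem 4.1.* For the upper bound, note that $\kappa\le2$ and that (3) holds. Also $r\le Cr_*$ and $b_*\le b\le Cb_*$. Since $q\le p$ and $u_*\ge\log(ep)$, we have $u\le Cu_*$. The function $\psi_a$ is increasing and $\psi_a(x)/\sqrt x$ is nonincreasing, so Theorem 3.3 gives the claim.

For the lower bound, put $x=\tau u_*/T$, $\gamma=4a$ and $\phi=2\pi a$.

*Step 1: two nearby spectra.* Define
$$H_0(z)=(1+x-z)^{-\gamma},\qquad H_1=\frac1{1/H_0+\epsilon},\qquad g_j=|H_j|,\qquad\epsilon=\frac{c_0\sqrt x}{\|g_0\|_2},$$
where $c_0>0$ will be chosen small, depending only on $a$. Both $H_j$ are analytic near the closed disc and map it into the sector $|\arg|\le\phi$.

On the circle, $|1+x-z|\asymp x+|\omega|$. Integrating gives
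$$\int g_0\le C_a,\qquad\sqrt x\,\|g_0\|_2\ge c_a\psi_a(x),\qquad\|g_0\|_2\ge c\,x^{1/2-\gamma}.$$
Since $g_0\le x^{-\gamma}$, we have $\epsilon g_0\le1$ for small $c_0$. Let $\beta=1-g_1/g_0=1-|1+\epsilon H_0|^{-1}$. From $1+\epsilon g_0\cos\phi\le|1+\epsilon H_0|\le1+\epsilon g_0$ we get
$$\tfrac12\epsilon g_0\cos\phi\le\beta\le\min\{\epsilon g_0,\tfrac12\}.\tag{14}$$

*Step 2: passing to lag $\tau$.* Let $F=\tau|K_\tau|^2$ if $\tau\ge2$, and $F=1$ if $\tau=1$. Let
$$N=\frac1\tau\Big|\sum_{t=0}^{\tau-1}e^{-t/\tau}z^t\Big|^2=\frac{|1-e^{-1}z^\tau|^2}{\tau\,|1-e^{-1/\tau}z|^2}\ge\frac{c\,\tau}{(1+\tau|\omega|)^2}.$$
Both are even, nonnegative trigonometric polynomials of degree less than $\tau$, with $\int F=1$ and $\int N\le1$. By (5), $F/N\le C(1+\tau|\omega|)^{-2}$. Define the even, positive, continuous densities
$$f_j(\omega)=F(\omega)g_j(\tau\omega)+N(\omega)g_0(\tau\omega),\qquad j=0,1.$$

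The sector condition gives $|g_j-H_j\cos\phi|\le g_j\sin\phi$. So the function
$$\widetilde H_j=\cos\phi\,\big[FH_j(z^\tau)+NH_0(z^\tau)\big]$$
satisfies $|f_j-\widetilde H_j|\le f_j\sin\phi$, and $\int z^n\widetilde H_j=0$ for $n\ge\tau$. By Lemmas D.1 and D.2, a Gaussian process whose coordinates are independent, with densities proportional to $f_0$ or $f_1$, is $\alpha$-mixing with $\alpha(\tau)\le a$.

Because $F$ and $N$ have degree less than $\tau$, the variances are $V_j:=\int f_j=\int g_j+\int N\int g_0$. By (14),
$$\vartheta:=1-\frac{V_1}{V_0}=\frac{\int\beta g_0}{V_0}\quad\text{satisfies}\quad c_ac_0\,\psi_a(x)\le\vartheta\le\frac12.\tag{15}$$

*Step 3: the divergence.* We bound the Kullback–Leibler divergence $\mathrm{KL}$ of $T$ observations with spectral density $f_1$ from $T$ observations with density $f_0$. Put
$$w(\omega)=g_0(\tau\omega),\qquad\chi(\omega)=\frac{F(\omega)}{F(\omega)+N(\omega)}\,\beta(\tau\omega)\in[0,\tfrac12].$$
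Then $f_0=(F+N)w$ and $f_1=(F+N)w(1-\chi)$.

By the Fejér–Riesz theorem, $F+N$ is the squared modulus of a real polynomial of degree less than $\tau$. The two samples are therefore the same linear function of $n=2T$ observations with densities $w$ and $w(1-\chi)$, respectively. It suffices to bound the divergence between those.

Let $\Gamma(\cdot)$ denote the $n\times n$ Toeplitz matrix of a symbol, and put $M=\Gamma(w)^{-1/2}\Gamma(w\chi)\Gamma(w)^{-1/2}$. Its eigenvalues $\lambda_i$ lie in $[0,1/2]$, so
$$\mathrm{KL}\le\tfrac12\sum_i\big(-\lambda_i-\log(1-\lambda_i)\big)\le\tfrac12\,\mathrm{tr}M^2.$$
The matrix $M$ represents the compression of multiplication by $\chi$ to $\mathrm{span}\{z,\dots,z^n\}\subset L^2(w)$. The square of this compression is at most the compression of $\chi^2$, so $\mathrm{tr}M^2\le\mathrm{tr}[\Gamma(w)^{-1}\Gamma(w\chi^2)]$.

Also $\Gamma(w)^{-1}\preceq\Gamma(1/w)$, since $\begin{pmatrix}\Gamma(w)&I\\I&\Gamma(1/w)\end{pmatrix}$ is a Gram matrix. With $\mathcal D(\omega)=\sum_{t=1}^nz^t$, we get
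$$\mathrm{tr}M^2\le\iint|\mathcal D(\omega-\omega')|^2\,\frac{w(\omega)}{w(\omega')}\,\chi(\omega)^2\,d\omega'\,d\omega.$$
Here $|\mathcal D(\omega)|\le Cn/(1+n|\omega|)$. Since $|1+x-z|\ge x$ and $\tau/x\le T$,
$$\frac{w(\omega)}{w(\omega')}\le\Big(1+\frac{2\pi\tau|\omega-\omega'|}x\Big)^\gamma\le C(1+n|\omega-\omega'|)^\gamma.$$
As $\gamma<1$, integrating over $\omega'$ gives $\mathrm{tr}M^2\le C_aT\int\chi^2$. Summing over the $\tau$ periods of $\beta(\tau\omega)$ and using (14),
$$\int\chi^2\le C\int\frac{\beta(\tau\omega)^2}{(1+\tau|\omega|)^4}\,d\omega\le\frac C\tau\int\beta^2\le\frac{Cc_0^2x}\tau.$$
Therefore
$$\mathrm{KL}\le C_ac_0^2u_*.\tag{16}$$

*Step 4: a packing.* Take $b_*$ disjoint blocks of $\lfloor p/b_*\rfloor$ coordinates. Consider the unit vectors with exactly one nonzero entry, equal to $\pm b_*^{-1/2}$, in each block. They are words of length $b_*$ over an alphabet of size $n_0=2\lfloor p/b_*\rfloor$.

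By Chernoff's bound, a random word agrees with a given one in more than $3b_*/4$ places with probability at most $n_0^{-cb_*}$. Greedy selection thus gives a set $\mathcal C$ of such vectors with $|\mathcal C|\ge2$, $\log|\mathcal C|\ge cu_*$, and pairwise distances at least $1/\sqrt2$.

*Step 5: the hypotheses.* Under $\mathbb P_0$, let $(X_t,y_t)\in\mathbb R^{p+1}$ have independent coordinates with spectral density $f_0/V_0$. This law is rotation invariant.

For $v\in\mathcal C$, let $w_v=(v,-1)/\sqrt2$. Obtain $\mathbb P_v$ by changing the density of the component along $w_v$ to $f_1/V_0$, keeping it independent of the orthogonal components. In all cases, let $Y_t$ consist of $r_*$ copies of $\sigma_0y_t$, followed by zeros.

Under $\mathbb P_v$, the covariance of $(X_t,y_t)$ is $I-\vartheta w_vw_v^\top$. Hence
$$\Sigma=I-\tfrac\vartheta2vv^\top,\qquad\mathrm{Cov}(X_t,y_t)=\tfrac\vartheta2v,\qquad\mathrm{Var}(y_t)\le1.$$
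The first $r_*$ columns of $\Theta^*$ equal $\sigma_0\vartheta v/(2-\vartheta)$, and the others vanish. Under $\mathbb P_0$, $\Theta^*=0$. With Step 2, all these laws belong to $\mathcal P$. Their parameters are at distance at least $\sigma_0\sqrt{r_*}\,\vartheta/\sqrt8$ from each other.

By (16), we can fix $c_0$ so that $\mathrm{KL}(\mathbb P_v\|\mathbb P_0)\le\frac1{200}\log|\mathcal C|$ for the observed sample and every $v$.

Theorem 2.5 of Tsybakov (2009) concerns $K+1\ge3$ hypotheses that are $2d$-separated and whose average divergence from the null is at most $t\log K$, with $0<t<1/8$. It states that every estimator errs by at least $d$, under some hypothesis, with probability at least
$$\frac{\sqrt K}{1+\sqrt K}\Big(1-2t-\sqrt{\frac{2t}{\log K}}\Big).$$
For $t=1/200$ and $K=|\mathcal C|$ this exceeds $1/2$. By (15), we may take $d=c_a\sigma_0\mathcal R$. $\square$

## D. Mixing Conditions

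For a centered stationary Gaussian process, let $\rho(j)$ be the supremum of the correlation between a finite linear combination of the variables at times $t\le0$ and one of the variables at times $t\ge j$.

**Lemma D.1.** *$\alpha(j)=\frac1{2\pi}\arcsin\rho(j)$. In particular, $\rho(j)\le2\pi\alpha(j)$.*

The lower bound on $\alpha(j)$ is the argument of Kolmogorov & Rozanov (1960). The upper bound follows from Borell's inequality (Borell, 1985; see Mossel & Neeman, 2015). That inequality concerns jointly Gaussian standard vectors $\xi,\xi'$ with cross-covariance $\rho I$, $0<\rho<1$. It states that among sets of given Gaussian measures, $\mathbb P(\xi\in E,\xi'\in E')$ is maximized by parallel half-spaces.

*Proof.* For two centered jointly Gaussian variables with correlation $t$, the events that they are positive have covariance $\arcsin(t)/(2\pi)$. This gives the lower bound.

For the upper bound, we may assume $0<\rho=\rho(j)<1$. By approximation, we may also assume that both events depend on finitely many variables. In canonical coordinates, padded to equal dimension, these variables form independent standard pairs with correlations $\rho\cos\theta_i$. Such pairs can be realized as
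$$\big(\xi_{2i},\ \xi'_{2i}\cos\theta_i+\xi'_{2i-1}\sin\theta_i\big),$$
with $\xi,\xi'$ as in Borell's inequality. The covariance of the two events is then at most that of two half-spaces $\{\xi_1\le x\}$ and $\{\xi_1'\le x'\}$.

The derivative of the bivariate normal distribution function in the correlation $t$ is its density $\varphi_t(x,x')$. The latter covariance therefore equals
$$\int_0^\rho\varphi_t(x,x')\,dt\le\int_0^\rho\frac{dt}{2\pi\sqrt{1-t^2}}=\frac{\arcsin\rho}{2\pi}.$$
Replacing one event by its complement bounds the absolute value. $\square$

**Lemma D.2.** *Let a scalar process have spectral density $f$.*

1. *If $|f-H|\le\rho f$ for some $H$ with $\int z^nH=0$ for all $n\ge\tau$, then $\rho(\tau)\le\rho$.*
2. *If $f$ is continuous and positive, then $\rho(j)\to0$.*

*Moreover, for a vector process with independent coordinates, $\rho(j)$ is the maximum of the coefficients of the coordinates.*

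*Proof.* Let $R$ be a combination of $\{z^t:t\ge\tau\}$ and $R'$ a combination of $\{z^t:t\le0\}$. Then
$$\Big|\int R\overline{R'}f\Big|=\Big|\int R\overline{R'}(f-H)\Big|\le\rho\,\|R\|_{L^2(f)}\|R'\|_{L^2(f)}.$$
This proves part 1. For part 2, take $H$ to be a trigonometric polynomial uniformly close to $f$. For independent coordinates, covariances and variances add over the coordinates, and the last assertion follows from Cauchy–Schwarz. $\square$
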